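# A necessary and sufficient condition for Bayesian consistency of periodic Matérn priors with unknown smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study density estimation on the $d$-dimensional torus with a logistic Matérn process prior whose variance, length scale and smoothness have an arbitrary joint hyperprior. Consistency is decided by a summability condition, of the type arising from the Hausdorff α-entropy, which involves only small values of the smoothness. If it holds, the posterior is strongly Hellinger consistent at every non-uniform density of finite entropy. If it fails, the posterior is inconsistent at a residual set of positive continuous densities, all of which lie in the Kullback-Leibler support. The condition fails whenever the smoothness is independent of the other two parameters and is uniform on $(0,b)$, gamma, inverse gamma or log-normal. For these hyperpriors, if the variance is bounded away from zero, inconsistency is generic among Hölder densities of every order $\beta<d/2$. The exponent $d/2$ is sharp when the variance and inverse length scale are also bounded above and the smoothness can take values just above $d/2$.

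**Keywords:** Hellinger consistency, posterior distribution, Matérn process, hierarchical prior, infinite-dimensional exponential family.

**AMS classification:** 62G07, 62G20, 62F15.

## 1 Introduction

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ carry Lebesgue measure, and let $X_1,\dots,X_n$ be i.i.d. observations with density $f_0$ on $\mathbb T$. We write $H(f,g)=\|\sqrt f-\sqrt g\|_2$ for the Hellinger distance, so that $H^2\le\|f-g\|_1\le 2H$, and $K$ for the Kullback-Leibler divergence. A prior $\Pi$ on densities has the posterior

$$\Pi_n(A)=\frac{\int_A\prod_{i=1}^n f(X_i)\,\Pi(df)}{\int\prod_{i=1}^n f(X_i)\,\Pi(df)}.$$

Put $A_\varepsilon=\{f:H(f_0,f)\ge\varepsilon\}$. The posterior is strongly consistent at $f_0$ if $\Pi_n(A_\varepsilon)\to0$ almost surely for each $\varepsilon>0$. The density $f_0$ is in the Kullback-Leibler support of $\Pi$ if $\Pi\{K(f_0,f)<\delta\}>0$ for each $\delta>0$.

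Our priors live on the exponential family of Leonard (1978) and Lenk (1988). For a continuous function $w$ put $f_w=e^w/\int e^w$. Let $\phi_k$, $k\in\mathbb Z^d\setminus\{0\}$, be the real trigonometric basis, in which each pair $\pm k$ indexes $\sqrt2\cos(2\pi k\cdot x)$ and $\sqrt2\sin(2\pi k\cdot x)$. Given $h=(\tau,\kappa,\nu)$ with $\tau,\nu>0$ and $\kappa\ge0$, let $\Pi_h$ be the law of

$$W=\sum_{k\ne0}\theta_k\phi_k,\qquad \theta_k\sim N\big(0,S_h(|k|)\big)\ \text{independent},\qquad S_h(r)=\frac{\tau^2}{(\kappa^2+r^2)^{\nu+d/2}}.$$

This is the periodic Matérn process with smoothness $\nu$, inverse length scale $\kappa$ and variance $V=\sum_{k\neq0}S_h(|k|)$; see Borovitskiy et al. (2020). It has continuous paths and can equally be parametrized by $(V,\kappa,\nu)$. We give $h$ a hyperprior $\lambda$ and let $\Pi$ be the resulting law of $f_W$. Hyperpriors on the Matérn smoothness have been used at least since Handcock and Stein (1993).

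Schwartz (1965) showed that Kullback-Leibler support yields weak consistency. For strong consistency, Barron et al. (1999) and Ghosal et al. (1999) added sieve conditions, and Walker (2004) added a summability condition. Xing and Ranneby (2008a) unified these through the Hausdorff α-entropy. They applied it to mixtures of priors and to the exponential family with fixed coefficient variances. Our prior combines these two examples. Barron (1988) and Xing and Ranneby (2008b) characterized *exponential* consistency, but failure of their conditions does not imply inconsistency.

It has been unclear whether the additional conditions matter for priors in ordinary use. Bariletto and Walker (2026) remove several of them for normal mixtures. Bariletto and Walker (2025) describe Barron's example as the only known case of inconsistency under Kullback-Leibler support, and ask whether the set of bad densities must be topologically small. For Gaussian priors, Tokdar and Ghosh (2007), van der Vaart and van Zanten (2008, 2009) and Fang and Bhadra (2023) give positive results for a fixed kernel, possibly rescaled. Knapik et al. (2016) allow random smoothness in the white noise model, with a fixed scale and a truth of positive Sobolev regularity.

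We determine exactly which hyperpriors $\lambda$ give consistency at all non-uniform densities of finite entropy. The usual choices do not, for the following reason. When $\nu$ is small, the variance of $W$ is spread thinly over about $1/\nu$ octaves of frequencies. The sample sees only the lowest of them, and the others average out in the likelihood. Suppose that $\log f_0$ contains a small oscillation whose energy is spread evenly over the highest visible octaves. The posterior then learns that $\nu$ is small, and extrapolates a variance of order one to the invisible frequencies.

Two standard devices transfer estimates from the prior to the posterior. Let $\mathbb P$ be the joint law of $(h,W,X_1,\dots,X_n)$ in the Bayesian model, and let $P_n^\Pi$ be its data marginal. Let $\mathbb P_Q$ be the joint law when the data have law $Q$ and $(h,W)$ is drawn from the posterior. Since $K(\mathbb P_Q,\mathbb P)=K(Q,P_n^\Pi)$, every event $\Omega$ satisfies

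$$\mathbb P_Q(\Omega)\le\frac{K(Q,P_n^\Pi)+\log2}{\log(1/\mathbb P(\Omega))}.\tag{1}$$

Secondly, suppose that $f_0$ is in the Kullback-Leibler support and $\mathbb P(\Omega_n)\le Ce^{-cn}$. Then the posterior probability of $\Omega_n$ tends to zero exponentially fast, almost surely under $f_0$. This follows from Markov's inequality, the Borel-Cantelli lemma and the lower bound on the denominator in Lemma 4 of Barron et al. (1999).

Section 2 states the results, and Section 3 evaluates the condition for common hyperpriors. Section 4 contains closing remarks. The main proofs are in the appendix.

## 2 Consistency of posteriors

We first recall two results. Let $N(\delta,B)$ be the number of Hellinger balls of radius $\delta$ needed to cover $B$.

**Theorem A.** (Xing and Ranneby, 2008a, Section 3.2) *Let $\Pi=\sum_j\rho_j\Pi_{B_j}$, where $\Pi_{B_j}$ is a probability measure on $B_j$ and the sets $B_j$ are disjoint. Suppose that, for some $0<\alpha<1$ and all $\delta>0$,*

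$$\sum_jN(\delta,B_j)^{1-\alpha}\rho_j^\alpha<\infty.$$

*Then the posterior is strongly consistent at each density in the Kullback-Leibler support.*

**Theorem B.** (Barron et al., 1999) *There is a prior on densities on $[0,1]$ whose Kullback-Leibler support contains the uniform density $f_0$, and for which $\limsup_n\Pi_n(A_\varepsilon)=1$ almost surely for some $\varepsilon>0$.*

To formulate our condition, put

$$T_h(L)=\sum_{|k|>L}S_h(|k|),\qquad g_h(r)=r^dS_h(r).$$

Thus $T_h(L)$ is the variance above frequency $L$, and $g_h(r)$ measures the variance per octave at frequency $r$.

**Definition.** *Let $\ell_h(\delta)$ be the least integer $L\ge1$ with $T_h(L)\le\delta$. The hyperprior $\lambda$ satisfies condition* (S) *if for each $\delta>0$ there are $t>0$ and $0<\alpha<1$ such that*

$$\sum_{j=1}^\infty\big(e^{j^d}\big)^{1-\alpha}\rho_j^\alpha<\infty,\qquad\text{where}\quad\rho_j=\lambda\{\nu\le t,\ \ell_h(\delta)=j\}.$$

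The sum has the form of that in Theorem A, with the logarithm of the covering number replaced by the effective dimension $j^d$. It is finite for some $\alpha$ exactly when $\rho_j\le Ce^{-cj^d}$ for some $c,C>0$. Hence (S) says that for each $\delta>0$ there are $t,c>0$ with

$$\int_{\{\nu\le t\}}\exp\big(c\,\ell_h(\delta)^d\big)\,\lambda(dh)<\infty.\tag{2}$$

**Lemma 1.** *Let $L\ge1$. The constants below depend only on $d$.*

(i) *$S_h(2L)\le CL^{-d}T_h(L)$. The same holds for any non-increasing function in place of $S_h$.*

(ii) *If $\kappa^2\le(1+\nu)L^2$, then $T_h(L)\le Cg_h(L)/(\nu\wedge1)$. Otherwise $S_h(0)\le CS_h(L)$.*

(iii) *Let $\nu\le1$. Then $r^{2\nu}g_h(r)$ is non-decreasing and $T_h(L)\ge cg_h(L)/\nu$. If also $L\ge1+\kappa$, then*

$$T_h(L)\asymp g_h(L)/\nu\asymp V\big((1+\kappa)/L\big)^{2\nu}.$$

(iv) *For any $\lambda$, every density with $\int f_0\log f_0<\infty$ is in the Kullback-Leibler support of $\Pi$.*

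Our main result places no restriction on the hyperprior.

**Theorem 1.** *Let $\lambda$ be any hyperprior.*

(i) *Suppose that* (S) *holds. Then for every non-uniform $f_0$ with $\int f_0\log f_0<\infty$ and every $\varepsilon>0$, $\Pi_n(A_\varepsilon)$ tends to zero exponentially fast, almost surely.*

(ii) *Suppose that* (S) *fails. Then there are $\varepsilon>0$ and a dense $G_\delta$ set $\mathcal G\subset C(\mathbb T)$ such that, for $f_0=f_w$ with $w\in\mathcal G$,*

$$\limsup_nE\,\Pi_n(A_\varepsilon)=1,\qquad\text{and hence}\qquad\limsup_n\Pi_n(A_\varepsilon)=1\quad\text{almost surely}.\tag{3}$$

By Lemma 1(iv), part (ii) gives a negative answer to the question of Bariletto and Walker (2025) for the topology of $C(\mathbb T)$. We also obtain the following equivalence directly.

**Corollary 1.** *Condition* (S) *holds if and only if the posterior is consistent in probability at $f_w$ for a non-meagre set of $w\in C(\mathbb T)$. In that case it is exponentially consistent at every non-uniform density of finite entropy.*

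The failure is not confined to densities that are merely continuous. Let $c^\beta$ be the closure of the trigonometric polynomials in the Hölder space $C^\beta(\mathbb T)$.

**Theorem 2.** (i) *Suppose that $\nu$ is independent of $(V,\kappa)$ and that $\lambda\{\nu\le t\}\ge e^{-C/t}$ for some $C$ and all small $t$. Let either $0<\beta<1/228$, or $0<\beta<d/2$ with $V$ bounded away from zero. Then there is $\varepsilon>0$ such that* (3) *holds at $f_w$ for all $w$ in a dense $G_\delta$ subset of $c^\beta$.*

(ii) *Suppose that $V$ and $\kappa$ are bounded, $\beta>d/2$ and $\lambda\{d/2<\nu<\beta\}>0$. Then the posterior is consistent in probability at $f_w$ for every non-constant $w\in C^\beta(\mathbb T)$.*

**Remark.** The constant $1/228$ is not optimized. The proof of Theorem 1(i) also covers the uniform density if $\kappa^d$ has an exponential moment.

## 3 Illustrations

For $\nu\le1$, Lemma 1(iii) gives

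$$(1+\kappa)(cV/\delta)^{1/(2\nu)}\le\ell_h(\delta)\le2(1+\kappa)\max\{1,(CV/\delta)^{1/(2\nu)}\},\tag{4}$$

where the lower bound requires $cV>\delta$. In Sections 3.1 and 3.2 we assume that $\nu$ is independent of $(V,\kappa)$.

### 3.1 Bounded variance and scale

If $V$ and $\kappa$ are bounded, for instance fixed, then (S) is equivalent to

$$\int\exp\big(e^{a/\nu}\big)\,d\lambda<\infty\qquad\text{for every }a>0.\tag{5}$$

Sufficiency follows from the upper bound in (4). For necessity, choose $\delta$ so that $cV/\delta\ge e^{4a}$ with positive probability. On this event $\ell_h(\delta)^d\ge e^{2a/\nu}$ for $\nu\le1$, so (2) and independence give (5). This direction does not use boundedness.

Consequently, if $\nu$ is uniform on $(0,b)$, gamma, inverse gamma or log-normal, the posterior is generically inconsistent, whatever the law of $(V,\kappa)$. These laws also satisfy the lower bound in Theorem 2(i). For example, fix $V$ and $\kappa$ and let $\nu$ be exponential. The posterior is then generically inconsistent in $c^\beta$ for $\beta<d/2$, and consistent in probability at every non-constant $w\in C^\beta$ for $\beta>d/2$.

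### 3.2 Unbounded variance or scale

Suppose that one of the following holds:

(a) $\lambda\{V>v\}\ge\exp(-v^p)$ for some $p>0$ and all large $v$;

(b) $V$ and $\kappa$ are independent, and $\lambda\{\kappa>x\}\ge\exp(-ax^d)$ for some $a>0$ and all large $x$.

Case (a) includes gamma, inverse gamma and log-normal variances. Case (b) includes the gamma prior on $\kappa^d$ used by van der Vaart and van Zanten (2009). In both cases, *condition (S) holds if and only if $\nu$ is bounded away from zero.*

Indeed, if $\nu$ is bounded away from zero, (2) is trivial. Otherwise $\lambda\{\nu\le s\}>0$ for all $s>0$. In case (a), on $\{\nu\le s,\ cV>1\}$ we have $\ell_h(1)^d\ge(cV)^{d/(2s)}$, which has no exponential moment once $d/(2s)>p$. In case (b), choose $\delta$ with $\lambda\{cV\ge2\delta\}>0$. On $\{\nu\le s,\ cV\ge2\delta\}$ we have $\ell_h(\delta)^d\ge2^{d/(2s)}\kappa^d$, so any given exponential moment is infinite for small $s$.

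### 3.3 Series priors with random regularity

Take $d=1$, $\kappa=0$ and $\tau=1$, so that $\theta_k\sim N(0,|k|^{-1-2\nu})$. This is the density version of the prior of Knapik et al. (2016). Here $V\asymp1/\nu$ for $\nu\le1$, and (4) gives $\ell_h(\delta)\ge e^{1/\nu}$ for small $\nu$. Thus (S) fails for the exponential, gamma and inverse gamma hyperpriors considered there.

## 4 Discussion

Theorem 1 gives a simple remedy. A positive lower bound on $\nu$ ensures consistency at every non-uniform density of finite entropy, with no tail condition on the variance or the length scale.

The inconsistency concerns the posterior distribution of the density, along a subsequence of very large sample sizes. Weak consistency still holds by Schwartz's theorem, and we make no claim about the posterior mean. We have not decided the case $\beta=d/2$, nor found the critical Hölder exponent when $V$ can be arbitrarily small. The proofs use periodicity.

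## Appendix

**Conventions.** A *field* is a centred stationary Gaussian process with continuous paths. Lipschitz constants of its functionals refer to its Cameron-Martin norm. We use the following facts (Borell, 1975; Ledoux, 2001).

* A real $a$-Lipschitz functional has variance at most $a^2$, and deviates from its mean by more than $s$ with probability at most $2e^{-s^2/(2a^2)}$.
* If a set has probability at least $1/2$, its enlargement by the Cameron-Martin ball of radius $s$ has probability at least $1-e^{-s^2/2}$.

A trigonometric polynomial has degree at most $L$ if its frequencies satisfy $|k|\le L$. We write $\chi_b$ for truncation to $[-b,b]$.

For an integer $R$, divide $\mathbb T$ into $R^d$ equal cubes, called cells. Let $\mathcal A_Ra$ and $\operatorname{osc}_Ra$ be the cellwise average and oscillation of a function $a$. Put

$$Y_R(a)=\log\mathcal A_Re^a,\qquad\|a\|_R^2=R^{-d}\sum_{\text{cells }I}\sup_I|a|^2.$$

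Then $\|Y_R(a)-Y_R(b)\|_2\le\|a-b\|_R$. Sobolev's inequality on each cell gives

$$\|a\|_R\le C\sum_{|j|\le d}R^{-|j|}\|\partial^ja\|_2.\tag{6}$$

For a weight $0<q\le B$, the $q$-weighted histogram $\hat F$ equals $R^dn^{-1}\sum_{X_i\in I}q(X_i)$ on the cell $I$. Hoeffding's inequality, applied to each choice of signs on the cells, gives for every density $f$

$$P_f^n\{\|\hat F-\mathcal A_R(qf)\|_1>\zeta\}\le2^{R^d}e^{-n\zeta^2/(2B^2)}.\tag{7}$$

*Proof of Lemma 1.* Part (i) holds because at least $cL^d$ lattice points satisfy $L<|k|\le2L$. Below we use $\sum_{|k|>L}|k|^{-d-2s}\asymp L^{-2s}/s$ for $0<s\le1$.

(ii) In the first case let $r\ge L$ and $x=r^2/L^2-1$. Bernoulli's inequality gives

$$\frac{S_h(L)}{S_h(r)}\ge\Big(1+\frac x{2+\nu}\Big)^{\nu+d/2}\ge(1+cx)^{(\nu\wedge1)+d/2},$$

and we sum over $k$. In the second case $S_h(0)/S_h(L)\le\exp\{(\nu+d/2)/(1+\nu)\}$.

(iii) The function $r^{2\nu}g_h(r)=\tau^2\{r^2/(\kappa^2+r^2)\}^{\nu+d/2}$ is non-decreasing, and is comparable to $\tau^2$ for $r\ge\kappa$. Also $\kappa^2+|k|^2\asymp(1+\kappa)^2+|k|^2$ for $k\ne0$, so $V\asymp\tau^2(1+\kappa)^{-2\nu}/\nu$. The assertions follow by summation.

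(iv) Truncating $\log f_0$, and then approximating boundedly almost everywhere, gives a continuous $w$ of mean zero with $K(f_0,f_w)$ arbitrarily small. The Cameron-Martin space of $\Pi_h$ contains all trigonometric polynomials of mean zero, so $w$ is in the uniform support of $\Pi_h$. Finally, $K(f_0,f_W)\le K(f_0,f_w)+2\|W-w\|_\infty$. □

**Lemma 2.** *Let $p$ be a real trigonometric polynomial of degree at most $L$, where $L\ge1$.*

(i) *$\|p\|_R\le C(1+L/R)^{d/2}\|p\|_2$. If $L\le R$, then $\|\operatorname{osc}_Rp\|_2\le C(L/R)\|p\|_2$.*

(ii) *For $0<\zeta\le b$, the cells on which $p$ takes a value in $[-b,b]$ and oscillates by more than $\zeta$ have total measure at most $CbL/(\zeta R)$. Moreover $\|\nabla\chi_b(p)\|_1\le CbL$.*

(iii) *Let $U$ be the part with $|k|>2D$ of a field with non-increasing spectrum $S$ and tail sums $T$, where $1\le D\le R$. Its Cameron-Martin unit vectors satisfy $\|a\|_R\le C(T(D)/D^d)^{1/2}$.*

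*Proof.* (i) Apply (6) to $p$ and its first derivatives. If $L>R$, first subdivide the cells.

(ii) Each such cell meets a level set $\{p=y\}$ with $y\in\zeta\mathbb Z\cap[-2b,2b]$. By Wongkew (1993), within a fixed cube the $s$-neighbourhood of the zero set of a non-zero algebraic polynomial of degree $D$ has volume at most $CDs$. On each of finitely many cubes covering $\mathbb T$, the substitution $z_i=\tan\pi(x_i-x_i^0)$ is bi-Lipschitz and turns $\{p=y\}$ into such a zero set with $D\le2dL$. Thus each level set meets cells of total measure at most $CL/R$. The gradient bound holds because $p$ has at most $2L$ monotone pieces on each circle parallel to an axis.

(iii) Split $a$ into the blocks $2^jD<|k|\le2^{j+1}D$, $j\ge1$. By (i) and the Cauchy-Schwarz inequality,

$$\|a\|_R^2\le C\sum_{j\ge1}2^{jd}S(2^jD)\le CT(D)/D^d.\qquad\square$$

The next lemma shows that variance at high frequencies keeps $f_W$ away from any given density.

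**Lemma 3.** *Let $f$ be a density with $\int(f\wedge B)\ge1/2$, let $v$ be continuous, and let $0<\sigma\le1$ and $L\ge1$. There are $c_0=c_0(d)>0$ and $J,c,C$, depending only on $d$ and $B$, such that:*

(i) *if $T_h(L)\ge\sigma^2$, then $\Pi_h\{\|e^{W+v+y}-f\|_1\le c_0\sigma\text{ for some }y\in\mathbb R\}\le Ce^{-cL^d}$;*

(ii) *if $g_h(L)\ge\sigma^2$ and $R\ge JL$, the same bound holds with $\mathcal A_Re^{W+v+y}$ in place of $e^{W+v+y}$.*

*Proof.* Let $N\asymp L^d$ be the number of $k$ with $0<|k|\le L$. Write $W=U+U'$ with independent fields, where $U$ has variance $s^2$, $c\sigma\le s\le\sigma$, and Fourier variances at most $Cs^2/L^d$.

In case (i), take these variances proportional to $S_h(|k|)\wedge(\sigma^2/N)$. The sum of the latter numbers is at least $\sigma^2$: either the minimum equals $\sigma^2/N$ for all $|k|\le L$, or it equals $S_h(|k|)$ for all $|k|>L$. In case (ii), take the variances $\sigma^2/(N\vee L^d)$ for $|k|\le L$, and zero otherwise.

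Let $F$ be the function compared with $f$, and put $q=(f\wedge B)/\int(f\wedge B)\le2(f\wedge B)$. Since $|e^{i(\log a)/s}-1|\le4|a-1|/s$ for $a>0$, the event in question implies, for small $c_0$,

$$\int q\,\big|e^{i\log(F/f)/s}-1\big|\le8\|F-f\|_1/s\le0.1.$$

On $\{f>0\}$ we have $\log(F/f)=U+Z+y+e$, where $Z$ depends only on $U'$. The error $e$ vanishes in case (i) and is bounded by $\operatorname{osc}_RU$ in case (ii). Outside an event of probability $2e^{-cL^d}$ we have $\|U\|_2\le2s$, and then $\int q|e|/s\le0.1$ for large $J$ by Lemma 2(i). Therefore

$$\Big|\int q\,e^{i(U+Z)/s}\Big|\ge0.8.$$

Given $U'$, the mean of this integral has modulus at most $e^{-1/2}<0.61$, and its Lipschitz constant is at most $CBL^{-d/2}$. Concentration completes the proof. □

The following lemma handles very short length scales.

**Lemma 4.** *For each non-uniform density $f_0$ there are $\zeta,c,C>0$ with the following property. If $L$ is an integer, $\kappa^2>(1+\nu)L^2$ and $g_h(L)\le\zeta$, then*

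$$\Pi_h\{\|\mathcal A_Lf_W-f_0\|_1\le\zeta\}\le Ce^{-cL^d}.$$

*Proof.* Let $G$ be the integrable function on $\mathbb R^d$ with Fourier transform $S_h(|\xi|)^{1/2}$. Up to an additive random constant, $W$ is the convolution of white noise on $\mathbb T$ with the periodization of $G$. Use a smooth cutoff to write $G=G'+G''$, where $G'$ vanishes for $|x|\ge1/L$ and $G''$ vanishes for $|x|\le1/(2L)$. Let $W'$ and $W''$ be the corresponding fields.

Put $\kappa_*=\kappa/\sqrt{1+\nu}>L$. By Bernoulli's inequality, the $i$th derivative of $s\mapsto(1+s/(1+\nu))^{-\nu/2-d/4}$ is bounded by $C_i(1+s)^{-i}$, uniformly in $\nu$. Hence the derivatives of order $i$ of $S_h(|\xi|)^{1/2}$ are bounded by $C_iS_h(0)^{1/2}(\kappa_*+|\xi|)^{-i}$. Integrating by parts $2d+1$ times gives

$$|\partial^jG''(x)|\le CS_h(0)^{1/2}L^{|j|+d}(1+L|x|)^{-2d-1},\qquad|j|\le d.$$

By (6), $\|W''\|_L$ has mean at most $C(S_h(0)L^d)^{1/2}$ and Lipschitz constant at most $CS_h(0)^{1/2}$. By Lemma 1(ii), $\|W''\|_L\le C\sqrt\zeta$ outside an event of probability $2e^{-L^d}$.

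Choose $0<a<b$ such that $B_1=\{f_0<a\}$ and $B_2=\{f_0>b\}$ have positive measure. The function $Y'=Y_L(W')$ has the same law on every cell; let $y$ be a median of this law. The noise in one cell affects $Y'$ on at most $3^d$ cells. By the bounded differences inequality, outside an event of probability $2e^{-cL^d}$ we have $Y'\ge y$ on a third of $B_1$ and $Y'\le y$ on a third of $B_2$.

Now suppose that $\|\mathcal A_Lf_W-f_0\|_1\le\zeta$ and $\|W''\|_L\le C\sqrt\zeta$. For small $\zeta$, after removing a set of measure less than $\min(|B_1|,|B_2|)/3$, every value of $Y'$ on $B_1$ is smaller than every value on $B_2$. This contradicts the preceding paragraph. □

*Proof of Theorem 1(i).* Fix $\varepsilon>0$. We work with the $L^1$ distance.

*Step 1.* There is $\zeta_0>0$ with the following property. If $f=e^{p+a+b}$ is a density, $p$ has degree at most $2L$, $a$ and $b$ are continuous, and

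$$L/R+\|a\|_R+\|e^b-1\|_1+\|\mathcal A_Rf-f_0\|_1\le\zeta_0,$$

then $\|f-f_0\|_1<\varepsilon$.

To see this, take a sequence along which the left side tends to zero, and fix $B>1$ and $0<\zeta<1$. Outside a set whose measure tends to zero, each $x$ with $|\log f_0(x)|\le B$ lies in a cell on which the four quantities

$$\sup|a|,\qquad|Y_R(b)|,\qquad|b(x)|,\qquad|\log\mathcal A_Rf-\log f_0(x)|$$

are at most $\zeta$. On this cell $p$ takes a value within $3\zeta$ of $\log f_0(x)$. By Lemma 2(ii) we may also assume that $\operatorname{osc}_Rp\le\zeta$ there. Then $|\log f(x)-\log f_0(x)|\le6\zeta$. Hence $f\to f_0$ in measure on $\{f_0>0\}$, and so in $L^1$ by Scheffé's lemma.

*Step 2.* Let $L$ be an integer and $R=JL$, with a large fixed integer $J$. Suppose that $T_h(L)\le\delta\le1$, and let $U$ be the part of $W$ with $|k|>2L$. Then $\|e^U-1\|_1\le C\sqrt\delta$ with probability at least $1/2$. By Borell's inequality and Lemma 2(iii), outside an event of probability $e^{-L^d/2}$ we can write $U=a+b$ with $\|a\|_R+\|e^b-1\|_1\le C\sqrt\delta$. Fix $\delta$ small. By Step 1,

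$$\Pi_h\{\|\mathcal A_Rf_W-f_0\|_1\le\zeta_0/2,\ \|f_W-f_0\|_1\ge\varepsilon\}\le e^{-L^d/2}\qquad\text{if }T_h(L)\le\delta.\tag{8}$$

*Step 3.* Take $t\le1$ from (2) for this $\delta$. The hyperparameters with $T_h(L)>\delta$ fall into three groups.

* Those with $\nu\le t$ have $\lambda$-probability at most $Ce^{-cL^d}$.
* If $\nu>t$ and $\kappa^2\le(1+\nu)L^2$, then $g_h(L)\ge ct\delta$ by Lemma 1(ii), so Lemma 3(ii) applies.
* If $\kappa^2>(1+\nu)L^2$, then either Lemma 4 applies, or $g_h(L)$ exceeds a fixed positive constant and Lemma 3(ii) applies.

Together with (8), this gives $\zeta>0$ such that

$$\Pi\{\|\mathcal A_Rf-f_0\|_1\le\zeta,\ \|\mathcal A_Lf-f_0\|_1\le\zeta,\ \|f-f_0\|_1\ge\varepsilon\}\le Ce^{-cL^d}.$$

Take $L=\lfloor(\eta n)^{1/d}\rfloor$. Let $\Omega_n$ be the event that the unweighted histograms at resolutions $L$ and $R$ are both within $\zeta/2$ of $f_0$. For small $\eta$, (7) gives

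$$\mathbb P\big(\Omega_n\cap\{\|f_W-f_0\|_1\ge\varepsilon\}\big)\le Ce^{-cn}.$$

It also shows that $\Omega_n$ holds eventually, almost surely under $f_0$. Lemma 1(iv) and the second device of Section 1 finish the proof. □

For the converse we need to know that a field of very high frequency is nearly invisible, even when its variance is not small. The shift used below is familiar from the theory of Gaussian multiplicative chaos.

**Lemma 5.** *Let $f=f_v\le B$, let $r$ be continuous, and let $U$ be a field with covariance $\Gamma$ and variance $T\le B$. Then*

$$K\big(P_f^n,\ E_UP^n_{f_{v+r+U}}\big)\le nB\int(e^r-1-r)+C_B\big(1+n^2\|\Gamma\|_2^2\big).$$

*Proof.* Put $\mu=\sum_i\delta_{X_i}-nf\,dx$ and $a=\Gamma*\mu$. By the Cameron-Martin formula and Jensen's inequality, the log-likelihood ratio of the mixture to $P_f^n$ is

$$\begin{aligned}&\sum_ir(X_i)+\tfrac12\mu(a)+\log E_U\Big[e^{n\int f(U+a)}\Big(\int fe^{r+U+a}\Big)^{-n}\Big]\\&\quad\ge\sum_ir(X_i)+\tfrac12\mu(a)+n\int fa-\frac{nT}2-n\log\int fe^{r+a}.\end{aligned}$$

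Under $P_f^n$ we have $Ea=0$ and $E\mu(a)=nT-n\langle f,\Gamma*f\rangle$, and also $\langle f,\Gamma*f\rangle\le\sqrt B\|\Gamma\|_2$. Each $a(x)$ is a sum of $n$ independent centred variables, bounded by $2T$ and with variances at most $B\|\Gamma\|_2^2$. Therefore $Ee^{a(x)}\le\exp(C_Bn\|\Gamma\|_2^2)$.

Taking expectations and using Jensen's inequality again bounds the divergence by

$$n\Big(\log\int fe^r-\int fr\Big)+C_B\big(n\|\Gamma\|_2+n^2\|\Gamma\|_2^2\big).$$

Finally use $\log x\le x-1$. □

The next result constructs the densities that mislead the posterior.

**Proposition.** *Let $w=\sum w_k\phi_k$ be a trigonometric polynomial. Consider a sequence of numbers $t,\Lambda,L$ and sets $\mathcal E$ of hyperparameters, with $\Lambda\to\infty$, $\Lambda\le\min(L,1/t)$ and $\lambda(\mathcal E)\ge\exp(-L^d\Lambda)$. Suppose that, uniformly for $h\in\mathcal E$,*

$$t/2<\nu\le t,\qquad1+\kappa\le L,\qquad t/C_0\le g_h(L)\le C_0t,\qquad\sum_k\frac{w_k^2}{S_h(|k|)}=O(L^d\Lambda).$$

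*Put*

$$\sigma^2=t\Lambda,\qquad\omega=\sigma\Lambda^{-1/4},\qquad L_j=L\Lambda^{4j},\qquad n=\lceil L^d\Lambda^{16d+13}\sigma^{-2}\rceil.$$

*Draw $h^*$ from $\lambda(\cdot\mid\mathcal E)$, and let $u$ be the part with $2L<|k|\le L_{14}$ of a $\Pi_{h^*}$-field. Draw $n$ observations from $f_*=f_{w+\chi_\omega(u)}$, and let $Q$ be their marginal law. Then $K(Q,P_n^\Pi)=O(L^d\Lambda)$ and*

$$\mathbb P_Q\{T_h(L_1)\ge c_*\sigma^2,\ g_h(L_1)\le C_*\omega^2\}\to1,\tag{9}$$

*where $0<c_*\le1$ and $C_*$ depend only on $d$ and $C_0$.*

*Proof.* Throughout, $\Lambda$ is large. In Steps 2 to 4, constants outside the probability bounds depend only on $d$ and $C_0$.

By Lemma 1(iii), each $h\in\mathcal E$ has $g_h\asymp t$ on $[L,L_{14}]$, $g_h\le Ct$ beyond $L_{14}$, and $T_h(L)\le C$. Thus $u(x)$ has variance at most $Ct\log\Lambda$, while $\omega^2=t\Lambda^{1/2}$. Put $r_2=u-\chi_\omega(u)$. The Gaussian tail bound gives

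$$E(e^{|r_2(x)|}-1)\le\sigma e^{-\Lambda^{1/3}},\qquad E(e^{2r_2(x)}-1-2r_2(x))\le\sigma^2e^{-\Lambda^{1/3}}.\tag{10}$$

*Step 1: the divergence bound.* Fix $h\in\mathcal E$. Let $Q_h$ be the law of the data given $h^*=h$, and let $P_n^h$ be the prior predictive law given $h$. Let $r_1$ have independent $N(0,1/n)$ coefficients for $0<|k|\le2L$. The divergence of the law of $w+r_1$ from the prior law of these frequencies is

$$\frac12\sum_{0<|k|\le2L}\Big(\log(nS_h(|k|))-1+\frac{1/n+w_k^2}{S_h(|k|)}\Big).\tag{11}$$

Here $nS_h(2L)\asymp\Lambda^{16d+12}$ and $S_h(2L)\le S_h(|k|)\le S_h(2L)(2L/|k|)^{d+2}$. Hence (11) is $O(L^d\Lambda)$.

By the chain rule, $K(Q_h,P_n^h)$ is at most (11) plus the expectation of the divergence in Lemma 5. There we take $f=f_*$, $r=r_1+r_2$, and $U$ the part of the field with $|k|>L_{14}$. We have

$$n^2\|\Gamma\|_2^2\le Cn^2t^2L_{14}^{-d}\le CL^d\Lambda^{32d+24-56d}\le CL^d.$$

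The variance of $r_1(x)$ is $O(L^d/n)$. Convexity and (10) therefore give $nE\int(e^r-1-r)=O(L^d)$. Finally,

$$K(Q,P_n^\Pi)\le-\log\lambda(\mathcal E)+\sup_{h\in\mathcal E}K(Q_h,P_n^h)=O(L^d\Lambda).$$

*Step 2: four frequency bands reveal the smoothness.* Put $M=L_2$ and $M_i=4^iM$ for $0\le i\le3$. Fix a smooth real function $\psi\not\equiv0$ supported in $[1,2]$. Let $\psi_i$ be the kernel with Fourier coefficients $\psi(|k|/M_i)$, and define

$$\Phi_i(a)=\|\psi_i*a\|_1,\qquad s_i(h)^2=\sum_kS_h(|k|)\,\psi(|k|/M_i)^2.$$

The kernel $\psi_i$ is the periodization of a dilated Schwartz function with integral zero. Thus $\Phi_i$ is a seminorm with

$$\Phi_i(a)\le C\|a\|_1,\qquad\Phi_i(a)\le CM^{-1}\|\nabla a\|_1.\tag{12}$$

Call a vector $(s_0,\dots,s_3)$ *balanced with constant $C_1$* if $s_0\ge\sqrt t/C_1$ and $|s_i/s_0-1|\le C_1/\Lambda$ for all $i$. We claim:

(a) for $h\in\mathcal E$, the vector $(s_i(h))$ is balanced with a fixed constant;

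(b) for any $h$, if $(s_i(h))$ is balanced with constant $C_1$, then $T_h(L_1)\ge c\sigma^2$, where $c=c(d,C_1)>0$.

Consider the logarithmic slope

$$m(r)=-\frac{rS_h'(r)}{S_h(r)}=\frac{(2\nu+d)r^2}{\kappa^2+r^2}.$$

If $m$ is bounded by a constant on $(0,200M]$, comparison of sums with integrals gives

$$s_i(h)^2=c_d\big(1+O(1/M)\big)\int_1^2g_h(M_ir)\,\psi(r)^2\,\frac{dr}r.\tag{13}$$

For $h\in\mathcal E$ we have $m\le d+2$, and $m=d+O(1/\Lambda)$ on $[M,\infty)$. This proves (a).

For (b), monotonicity of $S_h$ gives $s_0^2\ge cM^dS_h(2M)$ and $s_1^2\le CM^dS_h(4M)$. Since $m$ is non-decreasing and $s_1\ge s_0/2$, it follows that $m(2M)\le C$. Also $m(ar)\le a^2m(r)$ for $a\ge1$, so (13) applies.

Comparing $s_1$ with $s_0$, we find $r\in[1,2]$ with $g_h(4Mr)/g_h(Mr)=1+O(1/\Lambda)$. By the mean value theorem, $m(r')=d+O(1/\Lambda)$ for some $r'\in[M,8M]$. Comparing $s_3$ with $s_2$ gives the same at some $r''\in[16M,128M]$. Now $1/m(r)=a+a\kappa^2/r^2$ with $a=1/(2\nu+d)$, and $r''\ge2r'$. Subtraction yields $a\kappa^2/r''^2=O(1/\Lambda)$. Hence $a=1/d+O(1/\Lambda)$, that is, $\nu\le C/\Lambda$. Since $g_h(M)\ge cs_0^2\ge ct$, Lemma 1(iii) gives $T_h(L_1)\ge T_h(M)\ge ct\Lambda$, which proves (b).

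*Step 3: linearization.* Put $R=\lceil L_4\rceil$ and let $D\in\{L,L_1\}$. Let $U$ be the part with $|k|>2D$ of a field with non-increasing spectrum $S$ and $T(D)\le\sigma^2$. Define $s_i$ from $S$ as above, and put $Y=Y_R(U)$. We claim that, outside an event of probability $Ce^{-cD^d}$,

$$\|Y\|_2\le C\sigma,\qquad\big|\Phi_i(Y)-\sqrt{2/\pi}\,s_i\big|\le C\sigma\Lambda^{-2}\quad(0\le i\le3).\tag{14}$$

Since $\mathcal A_RU\le Y\le\mathcal A_R(e^U-1)$, we have $E\|Y\|_2\le C\sigma$. By Lemma 2(iii), both $\|Y\|_2$ and $\|U\|_2$ have Lipschitz constants at most $C\sigma D^{-d/2}$. So both are at most $C\sigma$ with the required probability.

Split $U=U'+U''$ at frequency $2L_3$, and put $Y''=Y_R(U'')$. Then $|Y-U'-Y''|\le\operatorname{osc}_RU'$, and the $L^2$ norm of this oscillation is at most $C\sigma\Lambda^{-4}$ by Lemma 2(i).

The functional $\Phi_i(U')$ has mean $\sqrt{2/\pi}\,s_i$. Its Lipschitz constant is at most $CS(M)^{1/2}\le C\sigma M^{-d/2}$, by Lemma 1(i).

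By Lemma 2(iii), $Y''$ is a $C\sigma L_3^{-d/2}$-Lipschitz map into $L^2$. By stationarity $EY''(x)$ does not depend on $x$. Its Fourier coefficients at $k\ne0$ are therefore centred, with variances at most $C\sigma^2L_3^{-d}$. It follows that

$$E\Phi_i(Y'')\le C\sigma(M/L_3)^{d/2}\le C\sigma\Lambda^{-2}.$$

Both $\Phi_i(U')$ and $\Phi_i(Y'')$ deviate from their means by more than $\sigma\Lambda^{-2}$ with probability at most $2\exp(-cM^d\Lambda^{-4})\le2e^{-cD^d}$. This proves (14).

*Step 4: the test.* Let $\mathcal C$ be the set of positive functions $F$, constant on cells, such that $|\log F|\le2\omega$ and $(\Phi_i(\log F))$ is balanced with a large fixed constant $C_1$.

We first show that $F_*=\mathcal A_R(f_*/f_w)$ belongs to $\mathcal C$ with probability tending to one. Clearly $|\log F_*|\le2\omega$, and $\log F_*$ differs from $Y_R(\chi_\omega(u))$ by a constant. Moreover

$$|Y_R(u)-Y_R(\chi_\omega(u))|\le e^2\mathcal A_R(e^{|r_2|}-1),$$

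and by (10) the $L^1$ norm of the right side is at most $\sigma\Lambda^{-2}$ with probability tending to one. Apply (14) to $u$, with $D=L$ and the spectrum $S_{h^*}$ cut off at $L_{14}$. Since $\sigma\Lambda^{-2}=\sqrt t\,\Lambda^{-3/2}$, the assertion follows from (a).

Next put $F_W=\mathcal A_R(f_W/f_w)$ and

$$\Omega'=\{\|F_W-F\|_1\le2\sigma\Lambda^{-6}\text{ for some }F\in\mathcal C\}.$$

We show that

$$\Pi_h(\Omega')\le Ce^{-cL_1^d}\qquad\text{if }T_h(L_1)<c_*\sigma^2\ \text{ or }\ g_h(L_1)>C_*\omega^2.\tag{15}$$

On $\Omega'$ we have $\|F_W-1\|_1\le4\omega$. The second case of (15) thus follows from Lemma 3(ii), with $f=1$, $v=-w$ and $C_*=(4/c_0)^2$.

In the first case write $F_W=\mathcal A_Re^{p+U}$. Here $U$ is the part of $W$ with $|k|>2L_1$, and $p$ has degree at most $2L_1$; we have no bound on the size of $p$. Suppose that $\Omega'$ and (14), with $D=L_1$, both occur. Put $b=\sigma\Lambda^2$ and $\zeta=\sigma\Lambda^{-2}$. Call a cell bad if on it

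* $|Y|>b$, or
* $|\log F_W-\log F|>\zeta$, or
* $p$ takes a value in $[-2b,2b]$ and oscillates by more than $\zeta$.

By Markov's inequality and Lemma 2(ii), the bad cells have total measure at most $C\Lambda^{-4}$. On any cell, $\log F_W-Y$ is a value taken by $p$. On a good cell this value lies in $[-2b,2b]$, so that $|p|\le3b$ and $|\log F-Y-p|\le2\zeta$ there. Consequently

$$\|\log F-Y-\chi_{3b}(p)\|_1\le2\zeta+Cb\Lambda^{-4}+C\|Y\|_2\Lambda^{-2}\le C\sigma\Lambda^{-2}.$$

By (12) and Lemma 2(ii), $\Phi_i(\chi_{3b}(p))\le CbL_1/M=C\sigma\Lambda^{-2}$. With (14) we obtain

$$\big|\Phi_i(\log F)-\sqrt{2/\pi}\,s_i(h)\big|\le C\sqrt t\,\Lambda^{-3/2}.$$

Thus $(s_i(h))$ is balanced with constant $2C_1$. For small $c_*$ this contradicts (b). Hence $\Omega'$ excludes (14), and (15) follows.

*Step 5: conclusion.* Let $\hat F$ be the histogram with weight $1/f_w$, and let $\Omega$ be the event that $\hat F$ is within $\sigma\Lambda^{-6}$ of $\mathcal C$ in $L^1$. We have $n\sigma^2\Lambda^{-12}\ge L^d\Lambda^{16d+1}$ and $R^d\le2L^d\Lambda^{16d}$. So the bound (7), at accuracy $\sigma\Lambda^{-6}$, is at most $e^{-L_1^d}$.

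By Step 4, $Q(\Omega)\to1$. By (7) and (15), the intersection of $\Omega$ with the complement of the event in (9) has $\mathbb P$-probability at most $Ce^{-cL_1^d}$. Since $L^d\Lambda/L_1^d\to0$, Step 1 and (1) give (9). □

*Proof of Theorem 1(ii).* Let (2) fail at $\delta$ for all $t,c>0$. For $i,j\ge1$ put

$$\mathcal E_{ij}=\{2^{-i-1}<\nu\le2^{-i},\ V>\delta,\ 2^{j-1}<\ell_h(\delta/2)\le2^j\}.$$

We have $\ell_h(\delta)\le\ell_h(\delta/2)$, and $\ell_h(\delta)=1$ when $V\le\delta$. So if $\lambda(\mathcal E_{ij})\le2^{-i}\exp(-2^{jd})$ for all $j$ and all large $i$, then (2) would hold with $c=1/2$. Hence there is a sequence $\mathcal E=\mathcal E_{ij}$ with $t=2^{-i}\to0$, $D=2^j$ and $\lambda(\mathcal E)\ge te^{-D^d}$.

For $h\in\mathcal E$ we have $T_h(D)\le\delta/2<T_h(D/2)$, and Lemma 1(iii) gives $g_h(D)\le Ct\delta$. If $\kappa^2>(1+\nu)D^2$, Lemma 1(ii) would give $\delta/2\le V-T_h(D)\le Ct\delta$, which is false for small $t$. Thus $\kappa^2\le2D^2$, and

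$$\delta/2<T_h(D/2)\le T_h(D)+Cg_h(D)\le Cg_h(D)/t.$$

Therefore $g_h(D)\asymp t\delta$.

Put $\Lambda=1/t$ and $L=D\Lambda$. Since $\Lambda^{2\nu}\to1$, we still have $g_h(L)\asymp t\delta$. For a fixed trigonometric polynomial $w$ of mean zero, eventually $\sum w_k^2/S_h(|k|)\le\|w\|_2^2/S_h(L)=O(L^d\Lambda)$. So the Proposition applies, with $\sigma=1$ and $\omega=t^{1/4}$.

Put $\varepsilon=c_0\sqrt{c_*}/3$, which does not depend on $w$. By Lemma 3(i),

$$\mathbb P\{T_h(L_1)\ge c_*,\ \|f_W-f_w\|_1\le3\varepsilon\}\le Ce^{-cL_1^d}.$$

Then (1) and (9) give $\mathbb P_Q\{\|f_W-f_w\|_1>3\varepsilon\}\to1$. Choosing realizations of $u$, we obtain functions $v=w+\chi_\omega(u)$ and sample sizes $n\to\infty$ with

$$\|v-w\|_\infty\to0,\qquad E_{f_v}\Pi_n\{H(f,f_v)>\varepsilon\}\to1.\tag{16}$$

We finish with a category argument in the manner of Freedman (1965). For fixed $n$, the expectation in (16) is lower semicontinuous in $v\in C(\mathbb T)$, by Fatou's lemma. Hence the set

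$$O_m=\{v:E_{f_v}\Pi_n\{H(f,f_v)>\varepsilon\}>1-1/m\ \text{ for some }n\ge m\}$$

is open. It is invariant under addition of constants, and is dense by (16). Take $\mathcal G=\bigcap_mO_m$. For a truth in $\mathcal G$, a subsequence of $\Pi_n(A_\varepsilon)$ tends to one in mean, and a further subsequence does so almost surely. □

*Proof of Theorem 2(i).* Choose a set $\{v_1\le V\le v_2,\ \kappa\le\kappa_1\}$ of positive probability, with $v_1>0$. Let $\mathcal E$ be its intersection with $\{t/2<\nu\le t\}$. The hypotheses give a sequence of dyadic $t\to0$ with $\lambda(\mathcal E)\ge e^{-C'/t}$. By Lemma 1(iii), on $\mathcal E$ we have $\sum w_k^2/S_h(|k|)=O(1/t)$, and $g_h(L)\asymp t$ if $L$ is a fixed positive power of $1/t$. The Proposition therefore applies with either of the choices

$$\text{(a)}\ \ \Lambda=L=1/t,\qquad\qquad\text{(b)}\ \ \Lambda=t^{-\eta},\ \ L=t^{-1/d},\ \ 0<\eta<1/d.$$

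By Bernstein's inequality, $\|u\|_\infty$ is at most twice the maximum of $|u|$ over a grid of $CL_{14}^d$ points. Hence

$$P\{\|u\|_\infty>\omega\}\le CL_{14}^d\exp(-c\Lambda^{1/2}/\log\Lambda)\to0.$$

Off this event, $\chi_\omega(u)=u$ and $\|u\|_{C^\beta}\le CL_{14}^\beta\,\omega$. The last bound equals $Ct^{1/4-57\beta}$ in case (a), and tends to zero if $\beta<1/228$. In case (b) it equals $Ct^{1/2-\beta/d-\eta(1/4+56\beta)}$, and tends to zero if $\beta<d/2$ and $\eta$ is small.

In case (a), (9) bounds $T_h(L_1)$ below by a constant. In case (b) assume $V\ge v_0>0$, and let $h$ lie in the event in (9). If $\kappa^2>(1+\nu)L_1^2$, then $V-T_h(L_1)\le C\omega^2$ by Lemma 1(ii). Otherwise the same lemma gives $\nu\le C\Lambda^{-1/2}$. Then $L_1^{2\nu}$ is bounded, and Lemma 1(iii) gives

$$V-T_h(L_1)=\sum_{0<|k|\le L_1}\frac{g_h(|k|)}{|k|^d}\le C\omega^2\log L_1\to0.$$

Thus $T_h(L_1)\ge v_0/2$ eventually.

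In both cases, Lemma 3(i) and (1) give (16), now with $v=w+u\to w$ in $c^\beta$. The category argument applies unchanged. □

*Proof of Theorem 2(ii).* Let $f_0=f_w$ with $\int w=0$. Fix a compact set of hyperparameters of positive probability on which $d/2<\nu<\beta$. For $h$ in this set put $D=n^{1/(2\nu+d)}$. Let $W'$ have independent $N(w_k,1/n)$ coefficients for $|k|\le D$, and the prior coefficients otherwise.

The sums $\sum w_k^2|k|^{2\nu}$ are bounded on the compact set. By the formula (11), the law of $W'$ therefore has divergence $O(D^d\log n)$ from $\Pi_h$. The difference $r=W'-w$ has variance $O(D^d/n)$. Its mean is uniformly bounded, because $\nu>d/2$, and has squared $L^2$ norm $O(D^d/n)$. Hence

$$nEK(f_0,f_{W'})\le CnE\int(e^r-1-r)=O(D^d).$$

The chain rule gives $K(P_{f_0}^n,P_n^\Pi)=o(\sqrt n)$. By (1), it suffices to find events $\Omega_n$ with $P^n_{f_0}(\Omega_n)\to1$ and

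$$\mathbb P\big(\Omega_n\cap\{\|f_W-f_0\|_1\ge\varepsilon\}\big)\le Ce^{-c\sqrt n}.$$

Take $\delta$ and $L\asymp n^{1/d}$ as in the proof of Theorem 1(i). The unweighted histogram and (8) deal with all $h$ having $T_h(L)\le\delta$.

For the remaining $h$, boundedness of $V$ and $\kappa$ forces $\nu\le1$ when $n$ is large, since $T_h(L)\le CL^{-2}$ for $\nu\ge1$. By Lemma 1(iii), $L^{2\nu}$ is bounded. Hence $g_h(r)\asymp\nu$ for $1+\kappa\le r\le L$, and $S_h(1)\le C\nu$.

Put $D'=(a\sqrt n)^{1/d}$, $R'=\lceil JD'\rceil$ and $F_W=\mathcal A_{R'}(f_W/f_w)$. Include in $\Omega_n$ the requirement that the histogram with weight $1/f_w$ and resolution $R'$ be within $bn^{-1/4}$ of the constant $1$. Choose first $b$ small and then $a$ small. By (7), it remains to show that

$$\Pi_h\{\|F_W-1\|_1\le2bn^{-1/4}\}\le Ce^{-c\sqrt n}.\tag{17}$$

If $\nu\ge n^{-1/2}$, then $g_h(D')\ge cn^{-1/2}$, and (17) follows from Lemma 3(ii).

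Let $\nu<n^{-1/2}$ and $Y=Y_{R'}(W)$. Split at frequency $2R'$ and use Lemma 2(i) and (iii). This shows that $Y$, as a map into $L^2$, has Lipschitz constant at most

$$C\big(S_h(1)+V/R'^d\big)^{1/2}\le Cn^{-1/4}.$$

Since $w$ is continuous and non-constant, there is $k\ne0$ with $\int e^{iw}e^{-2\pi ik\cdot x}dx\ne0$. On the event in (17), $Y-w$ is close in measure to a constant. Hence $\int e^{iY}e^{-2\pi ik\cdot x}dx$ is bounded away from zero on that event, for large $n$. By stationarity this integral has mean zero, so concentration gives (17). □
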